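# Two-Sided Bounds for Fractional Diffusion Kernels on All Riemannian Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit approximations of the fractional diffusion kernels on $G/H$, for every connected Lie group $G$, compact subgroup $H$ and invariant Riemannian metric. They bound the exact kernels from above and below at all times and all points. The corresponding theorem of Smets, Portegies, Bekkers and Duits assumes polynomial growth. We remove that assumption, and we correct the metric estimate on which the theorem rests.

Under exponential growth the spectral factor is exact, and the rest of the exponent is determined up to constants. It is the least action of a curve that pays both for its length and for its height with respect to the roots of the group. We evaluate this action in logarithmic coordinates. An example shows that no function of time and distance alone can replace it.

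## 1 Introduction

In this work we estimate the fundamental solution $K_t^\alpha$ of $\partial_tW=-(-\Delta_{\mathcal G})^\alpha W$, $\alpha\in(0,1]$, on a homogeneous space $G/H$ with an invariant metric $\mathcal G$.

This kernel is a building block of the PDE-based equivariant networks of Smets et al. [1]. They replace the distance by a logarithmic estimate $\rho$ and set $K_t^{1,\mathrm{appr}}=\eta_t\exp(-\rho^2/4t)$, where $1/\eta_t$ is the volume of a ball of radius $\sqrt t$. The other values of $\alpha$ are obtained by subordination. Their Theorem 5.17 states that, if $G$ has polynomial growth, there are $C\ge1$, $D_1\in(0,1)$ and $D_2>D_1$ with

$$
C^{-1}K^\alpha_{D_1^\alpha t}(p)\le K_t^{\alpha,\mathrm{appr}}(p)\le CK^\alpha_{D_2^\alpha t}(p)\qquad(t>0,\ p\in G/H).\tag{1}
$$

The hypothesis excludes the similarity group $SIM(2)$, the affine groups and all noncompact semisimple groups.

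Our main result, Theorem 5.2, gives two-sided bounds with no hypothesis on growth. For exponential growth, $\alpha=1$ and $t\ge1$ it says that

$$
K^1_t(p)\approx\exp\Big(-\lambda t-\Theta\Big(\theta(t)+\inf_\gamma\Big\{h(\gamma)+\frac{\operatorname{Len}(\gamma)^2}{t}\Big\}\Big)\Big).\tag{2}
$$

Here $\lambda$ is the bottom of the spectrum of $-\Delta_{\mathcal G}$, and $\theta(t)$ is $t^{1/3}$ or $\log(1+t)$. The infimum is over curves from the reference point to $p$, and $h$ is their height. We reduce this infimum to a minimization over two scalars and the lifts of $p$. For exponential growth we also remove the subordination integral from the approximation for $\alpha<1$.

Throughout, $c,C>0$ depend only on $G,H,\mathcal G,\alpha$ and the choices fixed in Section 3. We write $F\asymp F'$ for $cF'\le F\le CF'$, and $F\approx Ae^{-\Theta(\Phi)}$ for $cAe^{-C\Phi}\le F\le CAe^{-c\Phi}$.

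### 1.1 Structure of the Article

Section 2 gives the context. Section 3 introduces the roots, the action and its logarithmic estimate. We prove (2) in Section 4 and the main theorem in Section 5. Section 6 contains examples and Section 7 concludes. The geometric lemmas are proved in the appendix.

## 2 Context

### 2.1 The Need for a Global Metric Estimate

The estimate of [1] is the length of the shortest exponential curve from the reference point $p_0=H$ to $p$. We denote it by $\rho(p)$, with $\rho(p)=\infty$ if there is no such curve. By [1, Lem. 5.7], $\rho$ is at least the distance, and is comparable to it near $p_0$. The proof of (1) uses this comparison on the whole space, where it can fail.

Take the Heisenberg group with orthonormal basis $X,Y,Z=[X,Y]$, and let $p=\exp(tZ)$. Then $\rho(p)=t$, while a commutator of length $4\sqrt t$ reaches $p$. The Gaussian lower bound gives $K^1_{D_1t}(p)\ge c\eta_t$, but $K^{1,\mathrm{appr}}_t(p)=\eta_te^{-t/4}$. So the left inequality of (1) is false on this group. We therefore construct an estimate $\rho^\sharp$ that is globally comparable to the distance on every $G/H$.

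### 2.2 Related Work

**Kernel approximations.** Bellaard et al. [2] improve the estimates of [1] on $SE(2)$. Duits et al. [3] sharpen the local error of $\rho$ on $SIM(2)$. For polynomial growth, two-sided Gaussian bounds in terms of the exact distance are classical [4].

**On-diagonal estimates.** The closest earlier work is that of Varopoulos [5]. He showed that on a connected Lie group $e^{\lambda t}K_t^1(e)$ decays either like $e^{-\Theta(t^{1/3})}$ or polynomially, according to the configuration of the roots. The function $\theta$ in (2) is his dichotomy.

**Off-diagonal estimates.** Upper bounds with a Gaussian factor in the distance are due to Hebisch, Varopoulos and Mustapha [6, 7, 8]. On noncompact symmetric spaces there are two-sided bounds that are sharper than ours [9, 10]. To our knowledge, matching off-diagonal bounds were not known for general Lie groups of exponential growth, even amenable unimodular ones.

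**Borrowed ideas.** The reduction to a solvable group and the use of roots follow [5]. Confining a walk to obtain a lower bound goes back to Alexopoulos [11] and [5]. The exponential radical and its distortion are due to Guivarc'h and Osin [12, 13]. Lemma 3.4 is a two-parameter version of Guivarc'h's description of nilpotent balls [14]. The new contribution is the action in (2), the proof that it gives both bounds, and its evaluation.

## 3 Geometry: Groups & Roots

### 3.1 The General Case

Let $n=\dim G/H$ and $d(p)=d_{\mathcal G}(p_0,p)$. Choose an $\operatorname{Ad}(H)$-invariant inner product on $\mathfrak g$ that makes $G\to G/H$ a Riemannian submersion. It defines left-invariant metrics on $G$ and on the universal cover $\tilde G$. We write $\mu$ for their volumes and $K_t(x,y)$ for their heat kernels. The fibers are totally geodesic, so

$$
K^1_t(gH)=\int_HK_t(e,gh)\,dh.\tag{3}
$$

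Take a Levi decomposition $\tilde G=G_r\rtimes G_s$ and an Iwasawa decomposition $G_s=AN\cdot U$. Then $U=\mathbb R^m\times U_c$ with $U_c$ compact, and the center of $G_s$ is cocompact in $U$. Since $\operatorname{Ad}_{\mathfrak g}(G_s)$ has finite center, the center of $G_s$ has a finite-index subgroup $\Lambda$ that is central in $\tilde G$ and is a lattice in $\mathbb R^m$. Put

$$
\Gamma=(G_r\rtimes AN)\times\mathbb R^m,\qquad\Gamma_0=(G_r\rtimes AN)\times\Lambda .
$$

The group $\Gamma$ is simply connected and solvable, and $\Gamma_0$ is a closed cocompact subgroup of both $\Gamma$ and $\tilde G$. Multiplication is a diffeomorphism $\Gamma\times U_c\to\tilde G$ that commutes with the left action of $\Gamma_0$. It is therefore bi-Lipschitz, and we identify the two manifolds.

### 3.2 Roots & Coordinates

Let $\mathfrak s$ be the Lie algebra of $\Gamma$ and $\mathfrak d=[\mathfrak s,\mathfrak s]$. By Lie's theorem, $\operatorname{Ad}\Gamma$ is triangular on $\mathfrak s\otimes\mathbb C$.

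**Definition 3.1 (Roots).** The *roots* are the nonzero homomorphisms $\chi:\Gamma\to\mathbb R$ that occur as the logarithm of the modulus of a diagonal entry. They form a finite set $\mathcal R$. A root $\chi$ is *confining* if $-\chi$ is a nonnegative combination of roots. The confining roots form the set $\mathcal R_0$.

The group $G$ has polynomial growth if $\mathcal R=\emptyset$, and exponential growth otherwise [14]. Maxima over an empty set of roots are $0$. If $\chi\le a$ for all roots, then $|\chi|\le Ca$ for all confining roots.

We regard roots also as linear forms on $\mathfrak s$, and as Lipschitz functions on $\tilde G=\Gamma\times U_c$. These functions descend to $G$. Indeed, let $z=rs$ be central, with $r\in G_r$ and $s\in G_s$. Then $s\in U$, and $s^k\in\Lambda$ for some $k\ge1$. So $z^k\in\Gamma_0$ and $r^k$ is central. Hence $\chi(r)=0$ and $\chi(zg)=\chi(g)$.

Fix a Cartan subalgebra $\mathfrak c$ of $\mathfrak s$. Grouping its generalized weight spaces by real part gives $\mathfrak s=\mathfrak s_0\oplus\bigoplus_{\chi\in\mathcal R}\mathfrak s_\chi$. The spaces $\mathfrak s_\chi$, $\chi\in\mathcal R$, generate an ideal $\mathfrak e\subset\mathfrak d$. Its group $E$ is the exponential radical, and $\Gamma/E$ has polynomial growth.

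Let $\mathcal N$ be the nilshadow of $\Gamma/E$, with Lie algebra $\mathfrak n$ [15, §3]. It is a simply connected nilpotent group structure on the same manifold. Some Riemannian metric is left-invariant for both structures, and the roots are homomorphisms for both. Thus

$$
\bar M:=E\backslash\tilde G\quad\text{is bi-Lipschitz to}\quad\mathcal N\times U_c .
$$

Choose a complement $\mathfrak v\subset\mathfrak c$ of $\mathfrak d$ in $\mathfrak s$. The $\Gamma$-component of $g\in\tilde G$ can be written uniquely as $\exp Y\exp V$ with $Y\in\mathfrak d$ and $V\in\mathfrak v$. We set

$$
\ell(g)=\max_{\chi\in\mathcal R}|\chi(g)|+\log(2+\|Y\|+\|V\|),
$$

and we let $\xi(g)\in\mathfrak n$ be the logarithm of the image of $g$ in $\mathcal N$.

Let $\mathfrak n=\mathfrak n^1\supset\mathfrak n^2\supset\cdots$ be the lower central series. Let $\mathfrak n_0\supset\mathfrak n^2$ be the common kernel of the confining roots. For $j\ge1$ and $i\ge1$ put

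$$
W_{0,j}=\mathfrak n^j,\qquad W_{1,j}=\mathfrak n_0\cap\mathfrak n^j,\qquad W_{i+1,j}=\sum_{0<k<j}[W_{1,k},W_{i,j-k}].
$$

Writing $\mathbb B(W)$ for the closed unit ball of a subspace $W$, we define the box

$$
\mathcal B(a,L)=\sum_{i\ge0,\ j\ge1}(L/a)^ia^j\,\mathbb B(W_{i,j}),\qquad1\le a\le L .
$$

The sum is finite. Guivarc'h's theorem [14], [15, §2] says that for $r\ge1$ the ball $B(e,r)\subset\mathcal N$ lies in $\exp(C\mathcal B(r,r))$, and that $\exp\mathcal B(r,r)\subset B(e,Cr)$.

By Farkas' lemma there is a vector $u\in\mathfrak n_0$ with $\chi(u)\le-1$ for all $\chi\in\mathcal R\setminus\mathcal R_0$. We fix one.

### 3.3 The Action and Its Logarithmic Estimate

**Definition 3.2 (Height and action).** The height of a Lipschitz curve $\gamma:[0,1]\to G$, or in $\tilde G$, is

$$
h(\gamma)=\max_{\chi\in\mathcal R}\ \max_s\Big(\chi(\gamma(s))-\min\{\chi(\gamma(0)),\chi(\gamma(1))\}\Big).
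$$

For an increasing function $f$, the action is $\mathcal S[f](p)=\inf_\gamma\{h(\gamma)+f(\operatorname{Len}\gamma)\}$. The infimum is over curves from $e$ to the coset $p$.

Note that $h(\gamma)\le C\operatorname{Len}\gamma$. The next two lemmas describe where a curve of given height and length can go.

**Lemma 3.3 (Curves of small height).** *Let $a,L\ge1$. Suppose a curve in $\tilde G$ of length at most $L$ joins $g$ to $g'$, and that $\chi\le\chi(g)+a$ along it for all roots.*

1. *If $g=e$, the coordinates of $g'$ satisfy $\log(2+\|Y\|+\|V\|)\le C(a+\log L)$.*
2. *If $g'\in Eg$, then $d(g,g')\le C(a+\log L)$.*

**Lemma 3.4 (Confined curves in the nilshadow).** *Let $1\le a\le L$, $\xi\in\mathfrak n$ and $\beta=\max_{\chi\in\mathcal R}|\chi(\xi)|$.*

1. *Suppose a curve of length at most $L$ joins $e$ to $\exp\xi$, and that $|\chi|\le a$ along it for all $\chi\in\mathcal R_0$. Then $\xi\in\mathcal B(Ca,CL)$.*
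2. *There is a constant $M\ge1$ such that, if $\xi\in\mathcal B(a,L)$, a curve of length at most $CL$ joins $\exp(MLu)$ to $\exp(\xi)\exp(MLu)$ with the following property. Along it, $\chi\le\beta+Ca$ for $\chi\in\mathcal R_0$, and $\chi\le\beta-L$ for $\chi\in\mathcal R\setminus\mathcal R_0$.*

We complete the curve in part 2 to a curve from $e$ to $\exp\xi$ by the two arcs $\exp(su)$ and $\exp(\xi)\exp(su)$, $0\le s\le ML$. We call the result the *lowered curve* of $\xi$.

**Definition 3.5 (Logarithmic estimates).** With $g$ ranging over the preimages of $p$ in $\tilde G$, put

$$
\sigma[f](p)=\inf_g\Big(\ell(g)+f(\ell(g))+\min\big\{a+f(L):\ 1\le a\le L,\ \xi(g)\in\mathcal B(a,L)\big\}\Big).
$$

The corrected metric estimate is $\rho^\sharp=\min\{\rho,\ \sigma[L\mapsto L]\}$.

**Lemma 3.6 (Bounding the logarithmic estimates).** *Let $t\ge1$, and let $f(L)$ be one of $L^2/t$, $L^2/(t+L)$, $\sqrt L$ and $L$. Then, uniformly in $t$ and $p$,*

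$$
\log(1+t)+\mathcal S[f](p)\asymp\log(1+t)+\sigma[f](p).
$$

*Moreover, $\rho^\sharp(p)\asymp d(p)$ on all of $G/H$.*

The three lemmas are proved in Appendix A.

## 4 Diffusion

In this section $G$ has exponential growth. For $t\ge1$ we put $\mathcal S_t=\mathcal S[L\mapsto L^2/t]$ and

$$
\theta(t)=t^{1/3}\ \text{ if }\mathcal R_0\ne\emptyset,\qquad\theta(t)=\log(1+t)\ \text{ if }\mathcal R_0=\emptyset .
$$

We use the following standard facts. The first two hold on every homogeneous Riemannian manifold [16, 17], and the third on every weighted manifold [18, Ch. 12].

- **(S1)** For $t\le1$, $K_t(x,y)\approx t^{-\dim/2}e^{-\Theta(d(x,y)^2/t)}$. For $t\ge1$, $K_t(x,y)\ge ce^{-Ct-Cd(x,y)^2/t}$.
- **(S2)** If $t\ge1$ and $d(x,x'),d(y,y')\le D$, then $K_t(x,y)\le C_DK_{t+1}(x',y')$. The same holds for the Dirichlet kernel of an open set containing $B(x,2D)$ and $B(y,2D)$.
- **(S3)** For sets $A,B$ and the weighted measure $\nu$, the heat semigroup satisfies $\langle e^{t\Delta_\nu}1_A,1_B\rangle\le\sqrt{\nu(A)\nu(B)}\,e^{-d(A,B)^2/4t}$.

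### 4.1 Removing the Spectral Gap

Let $\delta=\det\operatorname{Ad}_{\mathfrak s}$, so that $\log\delta=\sum_\chi(\dim\mathfrak s_\chi)\chi$.

**Lemma 4.1 (Ground state).** *There are $\lambda\in\mathbb R$ and a smooth $\varphi>0$ on $\tilde G$ such that $\Delta\varphi=-\lambda\varphi$ and $\delta^{-1/2}\varphi$ is $\Gamma_0$-invariant. The function $\varphi$ descends to $G$.*

*Proof.* The elliptic operator $\delta^{-1/2}\Delta\delta^{1/2}$ commutes with $\Gamma_0$, so it acts on the compact connected manifold $\Gamma_0\backslash\tilde G$. By the Krein–Rutman theorem it has a positive eigenfunction, unique up to a factor. This gives $\varphi$.

If $z$ is central, uniqueness gives $\varphi(z\,\cdot)=c_z\varphi$ with $c_z>0$. Some power $z^k$ lies in $\Gamma_0$, and $\delta(z^k)=1$. Hence $c_z=1$. ∎

On $G$ or $\tilde G$, let $\mathsf X_t$ be the diffusion generated by $\mathcal L=\varphi^{-2}\operatorname{div}(\varphi^2\nabla)$. It is $\Gamma_0$-invariant. It is conservative because $\nabla\log\varphi$ is bounded. Write $J_t=e^{\lambda t}K_t$, and let $P_t$ be the transition density with respect to $\mu$. Then

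$$
P_t(x,y)=J_t(x,y)\frac{\varphi(y)}{\varphi(x)},\qquad J_t(x,y)=\sqrt{P_t(x,y)P_t(y,x)}.\tag{4}
$$

Since $\log\varphi$ is Lipschitz, $P_t$ also satisfies (S1) and (S2). Integrating (S2) over a unit ball gives $P_t\le C$ for $t\ge1$.

The process projects to a diffusion $\bar{\mathsf X}_t$ on $\bar M$, with generator $\bar{\mathcal L}$.

**Lemma 4.2 (The projected diffusion).**

1. *For $\chi\in\mathcal R$, $a\ge1$, $t>0$ and every $x$, we have $\mathbb P_x(|\chi(\mathsf X_t)-\chi(x)|\le a)\le Ca/\sqrt t$.*
2. *Let $\zeta:[0,T]\to\bar M$ be a Lipschitz curve. Let $r>0$ be a function such that $r^2$ is $\frac12$-Lipschitz and $\|\dot\zeta\|\le1/r$. For a constant $C_1$ independent of $\zeta,r,T$,*
$$
\mathbb P_{\zeta(0)}\big(d(\bar{\mathsf X}_s,\zeta(s))\le C_1r(s)\text{ for all }s\le T\big)\ge\exp\Big(-C-C\int_0^Tr^{-2}ds\Big).
$$
3. *If $\lambda=0$, then $\delta\equiv1$ and $\mathcal R_0=\mathcal R$.*

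*Proof.* Multiplication by $\delta$ turns the left Haar measure of $\Gamma$ into its right Haar measure. So $\varphi^2\mu$ is the right Haar measure of $\Gamma\times U_c$ times a smooth positive $\Gamma_0$-invariant density.

For $F\in C_c^\infty(\tilde G)$ put $F^\flat(Ex)=\int_EF(\varepsilon x)\,d\varepsilon$. The group $\Gamma/E$ is unimodular. Weil's formula therefore gives a measure $\bar\nu$, comparable to the Haar measure of $\mathcal N\times U_c$, with $\int F\varphi^2d\mu=\int F^\flat d\bar\nu$. For smooth $v$ on $\bar M$,

$$
\int(\bar{\mathcal L}F^\flat)v\,d\bar\nu=\int(\mathcal LF)v\,\varphi^2d\mu=\int F(\mathcal Lv)\,\varphi^2d\mu=\int F^\flat\bar{\mathcal L}v\,d\bar\nu .
$$

Hence $\bar{\mathcal L}$ is the weighted Laplacian of $(\bar M,\bar\nu)$.

Volume doubling and the scale-invariant Poincaré inequality hold on $\mathcal N\times U_c$. They are preserved when the metric and the measure are replaced by comparable ones. By [17, Ch. 5], $\bar{\mathcal L}$ satisfies the scale-invariant Harnack inequality, and its kernel is

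$$
\approx\bar\nu(B(x,\sqrt t))^{-1}e^{-\Theta(d(x,y)^2/t)}\qquad\text{for all }t>0 .
$$

In particular, the process moves a distance $Ar$ before time $r^2$ with probability at most $Ce^{-cA^2}$.

*Part 1.* Choose $v\in\mathfrak n$ with $\chi(v)=1$. For $r\ge a$, consider the set $\{|\chi-\chi(x)|\le a\}\cap B(x,r)$. Its right translates by $\exp(3jav)$, $0\le j\le r/a$, are disjoint and lie in $B(x,Cr)$. So its measure is at most $C(a/r)\bar\nu(B(x,r))$. We may assume $\sqrt t\ge a$, and we sum the Gaussian upper bound over $r=2^k\sqrt t$.

*Part 2.* Put $T_0=0$, $r_i=r(T_i)$ and $T_{i+1}=T_i+r_i^2$. On $[T_i,T_{i+1}]$ we have $r_i^2/2\le r^2\le3r_i^2/2$. So there are at most $1+\frac32\int r^{-2}$ steps, and $\zeta$ moves at most $\sqrt2r_i$ in step $i$.

From any point of $B(\zeta(T_i),r_i)$, the process ends the step in $B(\zeta(T_{i+1}),r_{i+1})$ with probability at least some $c_0>0$. For large $A$, it leaves $B(\zeta(T_i),Ar_i)$ during the step with probability at most $c_0/2$. The Markov property gives the claim. In a final incomplete step we impose only the second condition.

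*Part 3.* If $\lambda=0$, then $1/\varphi$ is a positive $\bar{\mathcal L}$-harmonic function on $\bar M$. It is constant by the Harnack inequality. Thus $\sum_\chi(\dim\mathfrak s_\chi)\chi=0$, and every root is confining. ∎

### 4.2 The Cost of Height

A process that starts high above a point is unlikely to be found near that point, however long we wait.

**Lemma 4.3.** *Let $z,y\in G$, $\chi\in\mathcal R$ and $b=\chi(z)-\chi(y)\ge1$. Then $P_s(z,y)\le Ce^{-b}$ for all $s>0$.*

*Proof.* For $s\le1$ this follows from (S1) and $d(z,y)\ge cb$. For $s\ge1$ we may assume that $b$ is large. By (S2), cocompactness and invariance, it suffices to show that $P_s(q,e)\le Ce^{-\chi(q)}$ for $q\in\Gamma_0$ with $\chi(q)>0$. Here we use the same letters for elements of $\tilde G$ and their images in $G$.

On $\mathfrak s$, the map $\operatorname{Ad}q$ has an eigenvalue of modulus $e^{\chi(q)}$. It acts trivially on $\mathfrak s/\mathfrak d$ and on the center of $\mathfrak g$. So the eigenvalue occurs on $\operatorname{ad}_{\mathfrak g}\mathfrak d$. Hence there is $Y\in\mathfrak d$ with $\|Y\|\le C$ such that $W=\operatorname{Ad}(q)Y$ satisfies $\|\operatorname{ad}_{\mathfrak g}W\|\ge e^{\chi(q)}$.

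By Lie's theorem $\operatorname{ad}_{\mathfrak g}W$ is nilpotent, so $\tau\operatorname{ad}W$ is a fixed polynomial in $\operatorname{Ad}\exp(\tau W)$. Thus $d(e,\exp\tau W)<2$ forces $|\tau|\le Ce^{-\chi(q)}$. We can therefore choose at least $ce^{\chi(q)}$ points $w_j=\exp(\tau_jW)$, with $\tau_j\in[0,1]$, whose unit balls are disjoint.

The point $w_jq=q\exp(\tau_jY)$ lies within distance $C$ of $q$. By invariance and (S2),

$$
P_s(q,e)=P_s(w_jq,w_j)\le C\int_{B(w_j,1)}P_{s+1}(q,w)\,d\mu(w).
$$

Summing over $j$ gives $ce^{\chi(q)}P_s(q,e)\le C$. ∎

### 4.3 Enclosing the Kernel

**Lemma 4.4 (The case $\alpha=1$).** *For $t\ge1$ and $p\in G/H$,*

$$
K^1_t(p)\approx e^{-\lambda t}e^{-\Theta(\theta(t)+\mathcal S_t(p))}.
$$

In particular $\lambda=-\lim t^{-1}\log K^1_t(p_0)$, which is the bottom of the spectrum of $-\Delta_{\mathcal G}$.

*Proof.* Appending a curve of bounded length shows that $1+\mathcal S_t(gh)\asymp1+\mathcal S_t(g)$ for $h\in H$, where these are the actions on $G$. By (3) we may therefore take $H$ trivial.

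**Upper bound.** For $a\ge1$ let

$$
\Omega=\{z\in G:\ \chi(z)<\max\{0,\chi(g)\}+a\text{ for all }\chi\in\mathcal R\}.
$$

A superscript $\Omega$ denotes Dirichlet kernels. Every $z\in\partial\Omega$ has a root that exceeds its values at both $e$ and $g$ by at least $a$. The strong Markov property at the exit time and Lemma 4.3 give $P_t-P_t^\Omega\le Ce^{-a}$ at both $(e,g)$ and $(g,e)$. The identities (4) also hold for these differences. Hence

$$
J_t(e,g)\le J_t^\Omega(e,g)+Ce^{-a}.\tag{5}
$$

The set $\Omega$ contains balls of a fixed small radius around $e$ and $g$. On each ball, $\varphi$ is comparable to its value at the center. Apply (S2), and then (S3) on $(\Omega,\varphi^2\mu)$, to these balls. This gives

$$
J^\Omega_t(e,g)\le Ce^{-cd_\Omega(e,g)^2/t},\tag{6}
$$

where $d_\Omega$ is the length distance inside $\Omega$.

We first show that $J_t(e,g)\le Ce^{-c\mathcal S_t(g)}$. Since $J_t\le C$, we may assume $a:=\mathcal S_t(g)/3\ge1$. If $|\chi(g)|\ge a$ for some root, then (4) and Lemma 4.3 give $J_t(e,g)\le Ce^{-a/2}$. Otherwise every curve in $\Omega$ from $e$ to $g$ has height at most $2a$. By the definition of the action, $d_\Omega(e,g)^2/t\ge a$, and (5) and (6) apply.

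Next we show that $J_t(e,g)\le Ce^{-c\theta(t)}$. By Cauchy–Schwarz and homogeneity, $J_t(e,g)\le J_t(e,e)=P_t(e,e)$. By (S2) and Lemma 4.2(1), this is at most $Ct^{-1/2}$. That settles the case $\mathcal R_0=\emptyset$.

If $\mathcal R_0\neq\emptyset$, use (5) with $g=e$ and $a=t^{1/3}$. On $\Omega$ a confining root is bounded in modulus by $Ca$. By Lemma 4.2(1), the process stays in $\Omega$ for a time $C'a^2$ with probability at most $\frac12$, if $C'$ is large. Since $P_1\le C$,

$$
P_t^\Omega(e,e)\le C\,\mathbb P_e(\mathsf X\text{ stays in }\Omega\text{ until }t-1)\le Ce^{-ct/a^2}=Ce^{-ca}.
$$

The geometric mean of the two bounds on $J_t(e,g)$ is the required upper bound.

**Lower bound.** The heat kernel of $G$ dominates that of $\tilde G$, so we work on $\tilde G$. Let $\gamma$ join $e$ to $g$, and put

$$
a=1+h(\gamma),\qquad L=1+\operatorname{Len}\gamma,\qquad\Phi=\theta(t)+a+L^2/t .
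$$

As $|\log\varphi(g)|\le Ca$, it suffices to show $P_t(e,g)\ge ce^{-C\Phi}$. If $\Phi\ge t/2$, this is (S1). So assume $\Phi<t/2$, and put $T=t-\Phi$. We steer the projected process until time $T$, and use the remaining time to correct the position along $E$.

*Step 1.* We claim that, with probability at least $e^{-C_2\Phi}$,

$$
\chi(\mathsf X_s)\le C\Phi\quad(s\le T,\ \chi\in\mathcal R),\qquad d(\bar{\mathsf X}_T,Eg)\le C\Phi .\tag{7}
$$

If $\mathcal R_0\ne\emptyset$, let $\zeta$ be the projection of $\gamma$, with $\gamma$ run at constant speed on $[0,T]$. Take $r=\min\{\Phi,T/L\}$. Since $\Phi\ge t^{1/3}$, we have $\int r^{-2}\le t/\Phi^2+2L^2/t\le3\Phi$. Lemma 4.2(2) gives (7).

If $\mathcal R_0=\emptyset$, choose $R\asymp\sqrt t+L$ with $R\ge\sqrt t$ and $\xi(g)\in\mathcal B(R,R)$. Let $\zeta$ be the lowered curve of $\xi(g)$ for this box, spending time $T/3$ on each of its three arcs. On the first arc take

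$$
\zeta(s)=\exp\big((\sqrt{1+s}-1+bs)u\big),
$$

where $b\in[0,3MR/T]$ is chosen so that $\zeta(T/3)=\exp(MRu)$. Run the last arc in the same way backwards, and the middle arc at constant speed. With $w(s)=\sqrt{1+\min\{s,T-s\}}$ we get

$$
\chi(\zeta(s))\le a+1-w(s),\qquad\|\dot\zeta(s)\|\le C\big(1/w(s)+R/T\big).
$$

Take $r=\epsilon\min\{w,T/R\}$ with a small constant $\epsilon$. Then Lemma 4.2(2) applies, and $\chi\le a+1$ throughout the tube. Also $\int r^{-2}\le C(\log(1+T)+R^2/T)\le C\Phi$. As $U_c$ is bounded, (7) follows.

*Step 2.* Divide $[0,T]$ into $\lceil T\rceil$ equal intervals. By (S1) and the at most exponential growth of balls, some increment of $\mathsf X$ exceeds $A\Phi$ with probability at most $Cte^{-cA^2\Phi^2}$. We have $\Phi\ge1$ and $\Phi\ge c\log t$. So for a large constant $A$ this is at most $\frac12e^{-C_2\Phi}$. With probability at least $\frac12e^{-C_2\Phi}$, therefore, (7) holds and all increments are at most $A\Phi$.

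*Step 3.* On this event choose $g'\in Eg$ with $d(\mathsf X_T,g')\le C\Phi$. Follow $\gamma$ backwards from $g$ to $e$, then the geodesic polygon through the sampled positions to $\mathsf X_T$, and then a geodesic to $g'$. This curve has length at most $Ct^2$, and $\chi\le\chi(g)+C\Phi$ along it.

Lemma 3.3(2) gives $d(g,g')\le C(\Phi+\log t)\le C\Phi$. Hence $d(\mathsf X_T,g)\le C\Phi$, and (S1) gives $P_\Phi(\mathsf X_T,g)\ge ce^{-C\Phi}$. We conclude that

$$
P_t(e,g)=\mathbb E_e\big[P_\Phi(\mathsf X_T,g)\big]\ge ce^{-C\Phi}.\qquad∎
$$

## 5 Fractional Diffusion

For $\alpha<1$ we have $K_t^\alpha=\int_0^\infty q_{t,\alpha}(\tau)K^1_\tau\,d\tau$, where $q_{t,\alpha}$ has Laplace transform $e^{-ts^\alpha}$. Scaling and the asymptotics of the one-sided stable density [19] give, for all $t,\tau>0$,

$$
q_{t,\alpha}(\tau)\approx t\tau^{-1-\alpha}\exp\big(-\Theta\big((t\tau^{-\alpha})^{1/(1-\alpha)}\big)\big).\tag{8}
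$$

**Definition 5.1 (Approximate kernels).** Let $G$ have exponential growth. For $t\ge1$ define $\theta^\alpha$ and $f_t^\alpha$ by the table below, and put $\sigma_t^\alpha=\sigma[f_t^\alpha]$.

| Case | $\theta^\alpha(t)$ | $f_t^\alpha(L)$ |
|---|---|---|
| $\alpha=1$ | $\theta(t)$ | $L^2/t$ |
| $\alpha<1$, $\lambda>0$ | $\theta(t)$ | $L^2/(t+L)$ |
| $\alpha<1$, $\lambda=0$ | $t^{1/(1+2\alpha)}$ | $\sqrt L$ |

For $\kappa>0$ set

$$
K_t^{\alpha,\kappa}(p)=
\begin{cases}
\exp\big(-\lambda^\alpha t-\kappa\,[\theta^\alpha(t)+\sigma_t^\alpha(p)]\big)&t\ge1,\\[3pt]
t^{-n/2}\exp\big(-\kappa\,\rho^\sharp(p)^2/t\big)&t<1,\ \alpha=1,\\[3pt]
t\,\big(t^{1/(2\alpha)}+\min\{\rho^\sharp(p),1\}\big)^{-n-2\alpha}\exp\big(-\kappa\,\sigma_1^\alpha(p)\big)&t<1,\ \alpha<1 .
\end{cases}
$$

**Theorem 5.2.** *Let $G$ be a connected Lie group, $H$ a compact subgroup, $\mathcal G$ an invariant Riemannian metric on $G/H$, and $\alpha\in(0,1]$.*

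1. *If $G$ has exponential growth, there are $C\ge1$ and $0<\kappa_1<\kappa_2$ such that for all $t>0$ and $p\in G/H$*
$$
\frac1C\,K_t^{\alpha,\kappa_2}(p)\le K_t^\alpha(p)\le C\,K_t^{\alpha,\kappa_1}(p).
$$
2. *If $G$ has polynomial growth, then (1) holds when $K_t^{\alpha,\mathrm{appr}}$ is built from $\rho^\sharp$ instead of $\rho$.*

*Proof.* Part 2 follows the argument of [1], now with a global metric estimate. By [4], $G/H$ is doubling and $K_t^1\approx\eta_te^{-\Theta(d^2/t)}$. With $\rho^\sharp\asymp d$ this gives (1) for $\alpha=1$. Integrating against $q_{t,\alpha}$ and using $D^{-1}q_{t,\alpha}(\tau/D)=q_{D^\alpha t,\alpha}(\tau)$ gives the other values of $\alpha$.

For part 1, Lemma 3.6 allows us to replace $\rho^\sharp$ by $d=d(p)$, and $\sigma_t^\alpha$ by $S=\mathcal S[f_t^\alpha](p)$. The case $\alpha=1$ is then (S1) and Lemma 4.4.

Let $\alpha<1$, so that $S\le C(1+d)$. Write $K_t^\alpha(p)=I_0+I_1$, splitting the subordination integral at $\tau=1$. For $t\ge1$, (8) and (S1) give $I_0\le C\exp(-ct^{1/(1-\alpha)}-cd^2)$. This is within the claimed upper bound, so for $t\ge1$ we only need to estimate $I_1$.

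*Case $t\ge1$, $\lambda=0$.* By Lemma 4.2(3), $\theta(\tau)=\tau^{1/3}$. So the integrand of $I_1$ is

$$
\approx t\tau^{-1-\alpha}\exp\Big(-\Theta\big(\tau^{1/3}+\mathcal S_\tau(p)+(t\tau^{-\alpha})^{1/(1-\alpha)}\big)\Big).
$$

The upper bound follows from the two inequalities

$$
\tau^{1/3}+L^2/\tau\ge\sqrt L,\qquad\tau^{1/3}+(t\tau^{-\alpha})^{1/(1-\alpha)}\ge t^{1/(1+2\alpha)}.
$$

For the lower bound, take a curve of length $L$ and integrate over $[T,2T]$, where $T=t^{3/(1+2\alpha)}+L^{3/2}$. The result is at least $c\exp(-C(\theta^\alpha(t)+h+\sqrt L))$.

*Case $t\ge1$, $\lambda>0$.* The measure $Q_t(d\tau)=e^{\lambda^\alpha t-\lambda\tau}q_{t,\alpha}(\tau)\,d\tau$ is a probability measure. Its Laplace transform is $\exp(-t((\lambda+s)^\alpha-\lambda^\alpha))$ for $s>-\lambda$. Chernoff's bound with $s=1$ and $s=-\lambda/2$ gives constants $0<\epsilon<1<A$ such that

$$
Q_t(\tau\le\epsilon t)\le e^{-ct},\qquad Q_t(\tau\ge T)\le e^{-cT}\quad(T\ge At).
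$$

By Lemma 4.4, $e^{\lambda^\alpha t}I_1$ is the integral over $\tau\ge1$, against $Q_t$, of a function that is $\approx e^{-\Theta(\theta(\tau)+\mathcal S_\tau(p))}$. Splitting at $\epsilon t$ bounds this integral by $Ce^{-c\theta(t)}$.

Every curve to $p$ has $h\ge S/2$ or $L^2/(t+L)\ge S/2$. In the second case $L\ge S/2$, so $L^2/(t+S)\ge S/4$. Hence $\mathcal S_\tau(p)\ge S/(4A)$ for $\tau\le A(t+S)$. Splitting there bounds the integral by $Ce^{-cS}$. Together these two bounds give the upper bound.

For the lower bound, take a curve of height $h$ and length $L$. Fix $t_0\ge1/\epsilon$ such that $Q_t([\epsilon t,At])\ge\frac12$ for $t\ge t_0$. If $t\ge t_0$ and $L\le t$, this interval contributes at least $ce^{-C(\theta(t)+h+L^2/t)}$. Otherwise $T:=t+L\le C(1+f_t^\alpha(L))$. By (8), $Q_t([T,2T])\ge e^{-CT}$, so this interval contributes at least $ce^{-C(T+h)}$.

*Case $t<1$.* For $\tau\ge1$ we have $q_{t,\alpha}(\tau)\asymp t\,q_{1,\alpha}(\tau)$. So $I_1\approx te^{-\Theta(\sigma_1^\alpha(p))}$ by the estimates for $t=1$. If $d\ge1$, then $I_0\le Cte^{-cd^2}$, and we are done.

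If $d\le1$, then $\sigma_1^\alpha(p)\asymp1$. Put $r=t^{1/(2\alpha)}+d\le2$. The integrand of $I_0$ is

$$
\approx t\tau^{-1-\alpha-n/2}\exp\Big(-\Theta\big((t^{1/\alpha}/\tau)^{\alpha/(1-\alpha)}+d^2/\tau\big)\Big).
$$

The expression inside $\Theta$ is bounded on $[r^2/8,r^2/4]$. It is always at least $c(r^2/\tau)^\omega-C$, where $\omega=\min\{1,\alpha/(1-\alpha)\}$. Hence $I_0\asymp tr^{-n-2\alpha}$, which dominates $I_1$. ∎

**Remark 5.3 (The form of the bounds).** Under exponential growth no approximation can satisfy (1). Iterating (1) at $p_0$ would give $K_t^\alpha(p_0)\ge ct^{-C}$ for $t\ge1$, which contradicts part 1. This is why the constants there multiply the action rather than the time.

**Remark 5.4 (Kernel compatibility).** The convolutions in [1] require kernels that are left $H$-invariant. The exact kernel has this property, so averaging an approximation over $H$ preserves both bounds.

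## 6 Examples

### 6.1 The Similarity Group

For $SIM(2)$ we have $\Gamma=\mathbb R^2\rtimes\mathbb R^2$, $E=\mathbb R^2$ and $\mathfrak n=\mathbb R^2$. The only root is the logarithm of the scale. It is not confining, so $\lambda>0$.

For the similarity $p$ with translation $x$ and scale $e^s$, put $l=|s|+\log(2+|x|)$. For every left-invariant metric, every $\alpha\in(0,1]$ and all $t\ge1$,

$$
K_t^\alpha(p)\approx\exp\Big(-\lambda^\alpha t-\Theta\big(\log(1+t)+l+f_t^\alpha(l)\big)\Big).
$$

### 6.2 Three Decay Rates at One Distance

Let $G=\mathbb R^2\rtimes\mathrm{Heis}$, with $[X,Y]=Z$. Let $X$ act on $\mathbb R^2$ by $\operatorname{diag}(1,-1)$, and let $Y$ and $Z$ act trivially. The group is solvable and unimodular, so $\varphi$ is constant and $\lambda=0$.

In the coordinates $xX+yY+zZ$ of $\mathfrak n$ the roots are $\pm x$. Up to constants,

$$
\mathcal B(a,L)=\{|x|\le a,\ |y|\le L,\ |z|\le aL\}.
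$$

The points $\exp(DY)$, $\exp(D^2Z)$ and $\exp(DX)$ all lie at distance $\asymp D$ from $e$. For large $D$, Theorem 5.2 gives the following orders of $-\log K$.

| Point | $\alpha=1$, $t=D^{4/3}$ | $\alpha<1$, $t=1$ |
|---|---|---|
| $\exp(DY)$ | $t^{1/2}$ | $D^{1/2}$ |
| $\exp(D^2Z)$ | $t^{2/3}$ | $D^{2/3}$ |
| $\exp(DX)$ | $t^{3/4}$ | $D$ |

The middle row comes from minimizing $a+L^2/t$, respectively $a+\sqrt L$, subject to $aL\ge D^2$ and $a\le L$. More generally, for $\sqrt t\le D\le t$,

$$
-\log K_t^1(\exp D^2Z)\asymp(D^4/t)^{1/3}.
$$

In the interior of this range, that is of larger order than both the on-diagonal term $t^{1/3}$ and the Gaussian term $D^2/t$. The table shows that no function of time and distance alone gives matching bounds on this group.

## 7 Conclusion

We have enclosed the fractional diffusion kernel of every connected Riemannian homogeneous space between explicit approximations. For polynomial growth this corrects the theorem of [1]. For exponential growth it adds one quantity to the Gaussian picture, the height of a curve.

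The bounds match up to constants in the exponent, and these constants depend on the metric. In particular, when $\mathcal R_0=\emptyset$ we do not identify the exact power of $t$.

## Appendix A

We use the Magnus formula. If $x(0)=e$ in a simply connected nilpotent group, then $\log x(1)$ is a fixed finite combination of iterated integrals of brackets of the velocity $x^{-1}\dot x$. In particular, $\|\log x(1)\|$ is bounded by a polynomial in the length. The Baker–Campbell–Hausdorff (BCH) formula is a special case.

### A.1 Proof of Lemma 3.3

Project the curve to $\Gamma$ and translate it on the left. We obtain a curve $w$ with $w(0)=e$, length at most $CL$, and $\chi(w(s))\le a$ for all roots.

Split $w^{-1}\dot w=v_{\mathfrak d}+v_{\mathfrak v}$. Solve $x^{-1}\dot x=v_{\mathfrak v}$, $x(0)=e$, in the nilpotent group $\exp\mathfrak c$. Then $y=wx^{-1}$ satisfies $y^{-1}\dot y=\operatorname{Ad}(x)v_{\mathfrak d}$, so it stays in the nilpotent group $\exp\mathfrak d$.

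We have $x(s)=\exp Z_s$ with $\|Z_s\|\le CL^C$. The eigenvalues of $\operatorname{ad}Z_s$ have real part at most $a$, since $\chi(x(s))=\chi(w(s))$. A unitary triangularization then gives

$$
\|\operatorname{Ad}x(s)\|\le Ce^a(1+\|Z_s\|)^{\dim\mathfrak s}.
$$

So $\|\log y(1)\|\le C(e^aL)^C$. Let $V$ be the $\mathfrak v$-component of $Z_1$. By BCH, $x(1)=\exp Y'\exp V$ with $Y'\in\mathfrak c\cap\mathfrak d$ of polynomial size. Applying BCH to $y(1)\exp Y'$ proves part 1.

In part 2 we have $w(1)=\exp Y$ with $Y\in\mathfrak e$, and $Y$ is bounded as in part 1. It remains to prove the distortion estimate of [12, 13]:

$$
d_\Gamma(e,\exp Y)\le C\log(2+\|Y\|)\qquad(Y\in\mathfrak e).
$$

If $Y\in\mathfrak s_\chi$, choose $Z\in\mathfrak c$ with $\chi(Z)=-1$. Conjugation by $\exp(\tau Z)$ with $\tau=C\log(2+\|Y\|)$ shrinks $Y$ to norm at most $1$. This proves the estimate for such $Y$.

In general we use downward induction on the lower central series $\mathfrak e^k$. The space $\mathfrak e^k/\mathfrak e^{k+1}$ is spanned by finitely many $k$-fold brackets of vectors in the spaces $\mathfrak s_\chi$. Let $Y\in\mathfrak e^k$. Modulo $\exp\mathfrak e^{k+1}$, the element $\exp Y$ is therefore a product of boundedly many nested commutators of elements $\exp Y'$, with $Y'\in\mathfrak s_\chi$ and $\|Y'\|\le C(1+\|Y\|)$. By BCH the remainder has polynomial size in $\|Y\|$, and the induction hypothesis applies to it. ∎

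### A.2 Proof of Lemma 3.4

The Jacobi identity gives $[W_{i,j},W_{i',j'}]\subset W_{i+i',j+j'}$. Write $\mathcal B=\mathcal B(a,L)$, and let $\mathcal B^k$ be the part of the defining sum with $j\ge k$. These sets are convex and symmetric. Uniformly in $a$ and $L$,

$$
[\mathcal B^k,\mathcal B^{k'}]\subset C\mathcal B^{k+k'}.\tag{9}
$$

Also $A\mathcal B\subset\mathcal B(Aa,AL)$ for $A\ge1$.

*Part 1.* Choose points $x_0=e,\dots,x_N=\exp\xi$ on the curve, with $N\le2L/a$ and consecutive distances at most $a$. Let $v_k$ be the orthogonal projection of $\log x_k$ onto $\mathfrak n_0^\perp$. Then $\|v_k\|\le Ca$. Put

$$
y_k=\exp(v_{k-1})\,x_{k-1}^{-1}x_k\,\exp(-v_k).
$$

Then $d(e,y_k)\le Ca$ and $\log y_k\in\mathfrak n_0$. By Guivarc'h's theorem and $\mathfrak n^2\subset\mathfrak n_0$, we get $\log y_k\in C\sum_ja^j\mathbb B(W_{1,j})$. Hence $N\log y_k\in C\mathcal B$.

So $y_1\cdots y_N$ is the endpoint of a curve on $[0,1]$ with velocity in $C\mathcal B$. By the Magnus formula and (9), its logarithm lies in $C\mathcal B$. Finally $\exp\xi=y_1\cdots y_N\exp v_N$, and BCH gives $\xi\in C\mathcal B$.

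*Part 2.* Call an element *reachable* if it is joined to $e$ by a curve of length at most $CL$ on which $|\chi|\le Ca$ for all $\chi\in\mathcal R_0$. Inverses and products of boundedly many reachable elements are reachable, with a larger constant.

Fix $A\ge1$. By Guivarc'h's theorem, $\exp v$ is reachable for $v\in Aa^j\mathbb B(\mathfrak n^j)$, by a curve of length at most $C_Aa$. It is also reachable for $v\in A(L/a)a^j\mathbb B(W_{1,j})$. Indeed, write $\exp v=\exp(v/N)^N$ with $N=\lceil L/a\rceil$. Each factor needs length at most $C_Aa$ and returns the confining roots to $0$.

We show by downward induction on $k$ that $\exp(A\mathcal B^k)$ is reachable for every $A$. The constants may depend on $A$. For large $k$ we have $\mathcal B^k=\{0\}$.

Modulo $A\mathcal B^{k+1}$, a vector $\xi\in A\mathcal B^k$ is a sum of boundedly many terms. Those with $i\le1$ were treated above. The others can be taken of the form

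$$
[v_1,[v_2,\dots,[v_{i-1},v_i]\dots]],\qquad v_l\in CA\,(L/a)a^{j_l}\mathbb B(W_{1,j_l}),\qquad\textstyle\sum_lj_l=k .
$$

The nested group commutator of the elements $\exp v_l$ is reachable. Its logarithm is this bracket plus longer brackets that contain every $v_l$. By (9), these longer brackets lie in $C_A\mathcal B^{k+1}$. So the product of the reachable elements belonging to all the terms is $\exp(\xi)\exp(\xi'')$ with $\xi''\in C_A\mathcal B^{k+1}$. The induction hypothesis removes the last factor.

Thus $\exp\mathcal B$ is reachable, with some constant $C_0$. Now let $w=\exp(MLu)$ and $\xi'=\operatorname{Ad}(w^{-1})\xi$. Since $Lu\in C\mathcal B$, (9) gives $\xi'\in N\mathcal B$ for an integer $N$ depending on $M$. The roots take the same values at $\xi'$ and $\xi$.

We have $\exp(\xi)w=w\exp(\xi'/N)^N$. Start at $w$ and follow $N$ copies of a curve that reaches $\exp(\xi'/N)$. The total length is at most $NC_0L$. Along the way $\chi\le\beta+C_0a$ for confining roots, and $\chi\le-ML+\beta+CC_0L$ for the others. The constant $CC_0$ does not depend on $M$, so we take $M=CC_0+1$. ∎

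### A.3 Proof of Lemma 3.6

Each $f$ in the statement is increasing and satisfies

$$
f(1)\le1,\qquad f(2L)\le4f(L),\qquad\log(1+L)\le C(\log(1+t)+f(L)).
$$

Curves in $G$ starting at $e$ lift to $\tilde G$ with the same height and length, so we work on $\tilde G$.

Let $\gamma$ join $e$ to $g$. Put $a=1+h(\gamma)$ and $L=a+\operatorname{Len}\gamma\le C(1+\operatorname{Len}\gamma)$. Lemma 3.3(1) gives $\ell(g)\le C(a+\log L)\le CL$. Lemma 3.4(1), applied to the projection of $\gamma$, gives $\xi(g)\in\mathcal B(Ca,CL)$. Hence $\sigma[f]\le C(\log(1+t)+\mathcal S[f])$.

Conversely, let $\xi(g)\in\mathcal B(a,L)$ and write $\ell=\ell(g)$. Lift the lowered curve of $\xi(g)$ to $\Gamma$, and add a bounded arc in $U_c$. This gives a curve $\gamma'$ from $e$ to some $g'\in Eg$, of length at most $CL$, on which all roots are at most $C(a+\ell)$.

The arcs $\exp(sY)$ and $\exp(Y)\exp(sV)$, with a bounded arc in $U_c$, join $e$ to $g$. They have length at most $Ce^\ell$, and all roots are at most $\ell$ on them. Apply Lemma 3.3(2) to the reverse of this curve followed by $\gamma'$. It gives $d(g,g')\le C(a+\ell+\log L)$.

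Appending a geodesic from $g'$ to $g$ to $\gamma'$ produces a curve of height at most $C(a+\ell+\log L)$ and length at most $C(L+\ell)$. Hence $\mathcal S[f]\le C(\log(1+t)+\sigma[f])$.

Finally take $t=1$ and $f(L)=L$. Then $\mathcal S[f]\asymp d$ and $\sigma[f]\ge1$, so $\sigma[f]\asymp1+d$. Since $\rho\ge d$ everywhere and $\rho\le Cd$ near $p_0$, we conclude that $\rho^\sharp\asymp d$. ∎
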